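\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\mdmd}{\ensuremath{\boldsymbol{\mu}\mathrm{DMD}}}
\newcommand{\Z}{\mathbf Z}
\newcommand{\Zms}{\mathbf Z_{\rm ms}}
\newcommand{\Xms}{\mathbf X_{\rm ms}}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ds}{\,d\sigma}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\title{How much of the Discrete Fourier Transform survives in mean-subtracted Dynamic Mode Decomposition?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

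\begin{abstract}
Subtracting the temporal mean can reduce companion-matrix Dynamic Mode Decomposition (DMD) to a Discrete Fourier Transform (DFT). For noise-free data with $r$ Koopman modes, Seenivasaharagavan, Korda, Arbabi and Mezi\'c showed that the two spectra are unequal if the data is linearly consistent and the model order $n$ exceeds $r$.

We prove that, for $n>r$, the spectra share at most $r$ of their $n$ points, whether or not the data is linearly consistent. Under linear consistency, every shared point is a Koopman eigenvalue. We then determine how much data is needed, in the worst case, for the spectra to move apart on the scale of the DFT grid. For Koopman eigenvalues in the closed unit disc and $r\to\infty$, linearly consistent data has a sharp threshold at $n\sim r^2/(4\log r)$. Without linear consistency the threshold is of order $r^2$. Below these thresholds, there are unitary systems for which all but $o(n)$ DFT frequencies lie within $o(1/n)$ of a mean-subtracted DMD eigenvalue.
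\end{abstract}

\tableofcontents

\section{Introduction}

The Koopman operator represents a nonlinear dynamical system by its linear action on observables \cite{Koopman,Mezic}. Dynamic Mode Decomposition (DMD) estimates the eigenvalues of this operator from a sequence of snapshots \cite{Rowley,Schmid}. In practice the snapshots are often centered first, and this step can have a drastic effect.

Chen, Tu and Rowley \cite{Chen} found that if the first $n$ of $n+1$ centered snapshots are linearly independent, then companion-matrix DMD returns the $(n+1)$-th roots of unity other than $1$. These are the frequencies of the Discrete Fourier Transform (DFT), and they say nothing about the dynamics. Hirsh, Harris, Kutz and Brunton \cite{Hirsh} gave conditions under which the independence hypothesis fails. Seenivasaharagavan, Korda, Arbabi and Mezi\'c \cite[Theorem 1.1]{SKAM} then proved, for data with $r$ Koopman modes, that
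\begin{equation}\label{eq:source}
\text{linear consistency}\ \ \&\ \ n\ge r+1
\quad\Longrightarrow\quad
\text{mean-subtracted DMD spectrum}\ \neq\ \text{DFT frequencies}.
\end{equation}
To our knowledge, this is the strongest result on the question.

Statement \eqref{eq:source} guarantees only that one eigenvalue has moved, by an unspecified amount. We ask how many DFT frequencies are lost, and by how much they are missed. Our answers (Theorems~\ref{thm:exact}, \ref{thm:near} and~\ref{thm:threshold}) can be summarized as follows.

\begin{theorem}\label{thm:main}
Suppose that $n+1$ sequential snapshots are a superposition of $r$ non-zero Koopman modes with distinct eigenvalues, and that $n\ge r+1$.
\begin{enumerate}
\item At most $r$ of the $n$ DFT frequencies are mean-subtracted DMD eigenvalues, and this bound is attained. For linearly consistent data, a DFT frequency is such an eigenvalue if and only if it is a Koopman eigenvalue.
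\end{enumerate}
Suppose also that the Koopman eigenvalues lie in the closed unit disc. Fix $0<\eta<1$ and let $r\to\infty$.
\begin{enumerate}\setcounter{enumi}{1}
\item If $n\ge(1+\eta)r^2/(4\log r)$ and the data is linearly consistent, then all but $o(n)$ DFT frequencies are at distance at least $c_\eta(\log n)/n$ from the mean-subtracted DMD spectrum, with $c_\eta>0$. If $n\le(1-\eta)r^2/(4\log r)$, there is linearly consistent data for which all but $o(n)$ of them are at distance $o(1/n)$.
\item If $n/r^2\to\infty$, then for every dictionary all but $o(n)$ DFT frequencies are at distance at least $c\log(n/r^2)/n$ from that spectrum, with $c>0$ absolute. If $n/r^2\to0$, there is a system with a scalar observable for which all but $o(n)$ of them are at distance $o(1/n)$.
\end{enumerate}
\end{theorem}

Part 1 removes linear consistency from \eqref{eq:source} and replaces one lost frequency by $n-r$. Parts 2 and 3 show that $r+1$ is far from the model order at which the spectra must separate, since neighboring DFT frequencies are about $2\pi/n$ apart. They also identify what linear consistency contributes: it lowers that order by a logarithmic factor.

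Section~\ref{s:notation} fixes notation, and Section~\ref{s:prelim} reviews the setting and earlier work. Section~\ref{s:results} states the results. Section~\ref{s:numerics} relates them to the numerical experiments of \cite{SKAM}, and Section~\ref{s:conclusions} lists open questions. The proofs are in the appendices.

\section{Notation}\label{s:notation}

Data vectors and matrices are bold, $\mathbf X^\dagger$ is the pseudo-inverse of $\mathbf X$, and $\mathcal N(\mathbf X)$ is its null-space. The model order is $n$, and $N:=n+1$. The DFT frequencies form the set
\[
\Omega:=\{\omega\neq1:\ \omega^N=1\}.
\]
A vector $(a_t)_{t=0}^n$ is identified with the polynomial $a(z)=\sum_t a_tz^t$. The all-ones vector is then
\[
u(z):=1+z+\dots+z^n,
\]
whose zero set is $\Omega$. Let $\sigma$ be normalized arc length on the unit circle. For polynomials of degree at most $n$,
\begin{equation}\label{eq:parseval}
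\langle a,b\rangle:=\sum_t a_t\overline{b_t}=\int a\overline b\ds=\frac1N\sum_{\omega^N=1}a(\omega)\overline{b(\omega)}.
\end{equation}
We write $\|a\|$ for the Euclidean norm of the coefficients of a polynomial of any degree. If $a$ has degree $k$, its reversal is $a^*(z):=z^k\overline{a(1/\overline z)}$. Logarithms are natural.

\section{Preliminaries}\label{s:prelim}

\subsection{Koopman modes}

Let $\Gamma$ be a map on a state space. Its Koopman operator sends an observable $\psi$ to $\psi\circ\Gamma$. A dictionary $\boldsymbol\psi$ of $m$ observables, read along the orbit of a state $\boldsymbol\upsilon$, gives snapshots $\mathbf z_t=\boldsymbol\psi(\Gamma^t\boldsymbol\upsilon)\in\C^m$. Put
\[
\Z:=[\mathbf z_0,\dots,\mathbf z_n],\qquad
\mathbf X:=[\mathbf z_0,\dots,\mathbf z_{n-1}],\qquad
\mathbf Y:=[\mathbf z_1,\dots,\mathbf z_n].
\]
The data is \emph{linearly consistent} \cite{Tu} if $\mathbf A\mathbf X=\mathbf Y$ for some matrix $\mathbf A$.

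In \cite{SKAM}, the dictionary is a non-redundant combination of $r$ Koopman eigenfunctions with distinct eigenvalues, none of which vanishes at $\boldsymbol\upsilon$. This yields data of the following form.

\begin{assumption}\label{ass}
There are distinct $\lambda_1,\dots,\lambda_r\in\C$ and non-zero $\mathbf c_1,\dots,\mathbf c_r\in\C^m$ such that
\[
\mathbf z_t=\sum_{i=1}^r\mathbf c_i\lambda_i^t\qquad(0\le t\le n).
\]
With $S:=\{\lambda_1,\dots,\lambda_r\}\cup\{1\}$ and $s:=\#S\in\{r,r+1\}$, the model order satisfies $n\ge s$.
\end{assumption}

The last condition holds whenever $n\ge r+1$.

\subsection{Mean-subtracted Dynamic Mode Decomposition (\mdmd)}

Subtract $\boldsymbol\mu:=N^{-1}\sum_t\mathbf z_t$ from each column of $\Z$ and $\mathbf X$ to obtain $\Zms$ and $\Xms$. The \mdmd{} eigenvalues are those of the companion matrix of $\mathbf c^*:=\Xms^\dagger(\mathbf z_n-\boldsymbol\mu)$. In other words, they are the zeros of
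\[
p(z):=z^n-\sum_{t=0}^{n-1}c^*_tz^t .
\]
DMD-DFT equivalence means that these zeros form the set $\Omega$. We refine this notion by counting.

\begin{definition}[Surviving DFT frequencies]
For $x\ge0$ and $\omega^N=1$, let
\[
D(\omega,x):=\{\omega e^{\zeta/N}:\ \zeta\in\C,\ |\zeta|\le x\}.
\]
Define $M(x)$ to be the number of $\omega\in\Omega$ for which $D(\omega,x)$ contains a \mdmd{} eigenvalue.
\end{definition}

The set $D(\omega,x)$ lies between the discs about $\omega$ of radii $1-e^{-x/N}$ and $e^{x/N}-1$. One grid spacing corresponds to $x=2\pi$. In this notation, the conclusion of \eqref{eq:source} is $M(0)\le n-1$.

\subsection{Earlier work on the location of the eigenvalues}

Without centering, and for linearly consistent data, the DMD polynomial is the minimum-norm prediction polynomial of signal processing. Kumaresan \cite{Kumaresan} showed that its extraneous zeros lie inside the unit circle. Pakula \cite{Pakula} and Usevich \cite{Usevich} used orthogonal polynomials on the unit circle to describe these zeros for a fixed spectrum as $n\to\infty$. Korda, Putinar and Mezi\'c \cite{KPM} applied the same theory to Hankel DMD.

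We borrow this connection. Our setting differs in that centering adds a multiple of $u$ to the polynomial, the data need not be linearly consistent, and the estimates must be uniform over spectra whose size grows with $n$.

\section{Counting the DFT frequencies that survive}\label{s:results}

We first count exact coincidences, then near coincidences, and finally show that the resulting requirements on the model order cannot be relaxed.

\subsection{Exact coincidences}

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{ass},
\[
M(0)\le s-1\le r .
\]
If the data is also linearly consistent, then a point that belongs to two of the three sets
\[
\{\text{\mdmd{} eigenvalues}\},\qquad \Omega,\qquad\{\lambda_1,\dots,\lambda_r\}
\]
belongs to all three.
\end{theorem}
\begin{proof}See Appendix~\ref{a:exact}.\end{proof}

No restriction on $|\lambda_i|$ is needed here. Linearly consistent data with all $\lambda_i\in\Omega$ has $M(0)=r$, so the bound is attained. If instead no $\lambda_i$ lies in $\Omega$, the two spectra in \eqref{eq:source} are disjoint.

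\subsection{Near coincidences}

For $n\ge s\ge1$, define
\[
B(n,s):=\frac{(n+s)!\,(n-s)!}{(n!)^2}=\prod_{j=1}^s\frac{n+j}{N-j}.
\]
For $a>b>0$ we have $2(a-b)/(a+b)\le\log(a/b)\le(a-b)/b$. Applying this to each factor gives
\begin{equation}\label{eq:B}
\frac{s^2}{N}\le\log B(n,s)\le\frac{s^2}{N-s}.
\end{equation}

\begin{theorem}\label{thm:near}
Suppose Assumption~\ref{ass} holds and $|\lambda_i|\le1$ for all $i$. Then, for every $x\ge0$,
\begin{equation}\label{eq:near1}
M(x)\le4s^2e^{2x}.
\end{equation}
If the data is also linearly consistent, then
\begin{equation}\label{eq:near2}
M(x)\le6se^{2x}+4\sqrt{B(n,s)}\,(e^x-1).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{a:near}.\end{proof}

These bounds do not involve the gaps between Koopman eigenvalues, the sizes of the modes, or the length of the dictionary.

\subsection{The amount of data needed to separate the spectra}

\begin{theorem}\label{thm:threshold}
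Fix $0<\eta<1$. Let $r\to\infty$ with $n=n(r)\ge r+1$, and consider data satisfying Assumption~\ref{ass} with all $|\lambda_i|\le1$.
\begin{enumerate}
\item If $n\ge(1+\eta)\,r^2/(4\log r)$, then $M(\frac\eta5\log n)=o(n)$, uniformly over linearly consistent data.
\item If $n\le(1-\eta)\,r^2/(4\log r)$, there is linearly consistent data with $M(r^{-\eta})=n-o(n)$.
\item If $n/r^2\to\infty$, then $M(\frac14\log(n/r^2))=o(n)$, uniformly over all data.
\item If $n/r^2\to0$, there is scalar data with $M((n/r^2)^{1/12})=n-o(n)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{a:threshold}.\end{proof}

The examples in parts 2 and 4 come from the rotation
\begin{equation}\label{eq:rotation}
\Gamma(\boldsymbol\upsilon)=\operatorname{diag}(e^{\ii\tau},e^{2\ii\tau},\dots,e^{r\ii\tau})\,\boldsymbol\upsilon
\qquad\text{on }\C^r\cong\mathbb R^{2r},
\end{equation}
started at $(1,\dots,1)$, with $\tau>0$ small depending on $r$ and $n$. Part 2 observes all the coordinates, and so satisfies every hypothesis of \eqref{eq:source}. Part 4 observes one linear combination of them.

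\section{Bearing on numerical experiments}\label{s:numerics}

The experiments in \cite{SKAM} monitor the relative distance to DFT, which equals $\delta:=\|p-u\|/\sqrt n$. Under Assumption~\ref{ass} with all $|\lambda_i|\le1$, Lemmas~\ref{lem:structure} and~\ref{lem:H} give
\[
\delta^2=\frac{N^2}{n(N+h)}\ge\frac{N^2}{n\,(N+B(n,s))},
\]
where $h$ is the number defined in Appendix~\ref{a:structure}. For instance, $r=7$ and $n=8$ force $\delta>0.028$.

A small value of $\delta$ does not imply that the spectra are close. Take the linearly consistent example of Appendix~\ref{a:threshold} with $n\sim r^2/(3\log r)$. Then $h\ge r^{3-o(1)}$, so $\delta\to0$, although part 1 of Theorem~\ref{thm:threshold} applies.

Our results also cover delay-embedded data, with $n$ read as the model order after embedding. Embedding preserves the form of the data in Assumption~\ref{ass}, and $r-1$ or more delays ensure linear consistency \cite{SKAM}. By Lemma~\ref{lem:structure}, $p$ then depends only on $n$ and $S$. Consequently, the dependence of $\delta$ on additional delays reported in \cite{SKAM} for over-sampled linear systems is absent in exact arithmetic.

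\section{Conclusions and Future Work}\label{s:conclusions}

For data with $r$ Koopman modes, over-sampling alone removes all but at most $r$ DFT frequencies from the \mdmd{} spectrum. Moving that spectrum away from the grid takes much more data in the worst case. For Koopman eigenvalues in the closed unit disc, it takes about $r^2/(4\log r)$ snapshots with linear consistency and on the order of $r^2$ without it.

We have not described the transitions inside the windows $n\sim r^2/(4\log r)$ and $n\asymp r^2$, and we do not claim that the factor $e^{2x}$ in Theorem~\ref{thm:near} is optimal. Noisy data and infinite mode expansions are also left open.

\appendix

\section{The structure of the \mdmd{} polynomial}\label{a:structure}

\subsection{Orthogonal polynomials}

Let $\chi$ be monic of degree $s$, let $k:=n-s\ge0$, and put $w:=|\chi|^2$ on the unit circle. Write $\langle a,b\rangle_w:=\int a\overline bw\ds$. Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials for this inner product, and $\Phi$ the monic orthogonal polynomial of degree $k$. Set
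\[
H_n:=\min\{\|\chi R\|^2:\ R\text{ monic of degree }k\}=\|\chi\Phi\|^2 .
\]
We use the following standard facts \cite[Sections 1.5, 1.7 and 2.2]{Simon}.
\begin{enumerate}
\item[(O1)] For $\langle\cdot,\cdot\rangle_w$, $\Phi$ is orthogonal to $1,\dots,z^{k-1}$ and $\Phi^*$ is orthogonal to $z,\dots,z^k$.
\item[(O2)] The zeros of $\Phi$ lie in the open unit disc. Hence $|\Phi|\le|\Phi^*|$ on the closed disc, with equality on the circle.
\item[(O3)] If $\beta:=\langle z\Phi,\Phi^*\rangle_w/H_n$, then $H_{n+1}=(1-|\beta|^2)H_n$ (Szeg\H o recursion).
\item[(O4)] $(1-|z|^2)\sum_{j=0}^k|\varphi_j(z)|^2=|\varphi_k^*(z)|^2-|z\varphi_k(z)|^2$ (Christoffel--Darboux formula).
\end{enumerate}

\subsection{Splitting off the DFT polynomial}

Under Assumption~\ref{ass}, take $\chi(z):=\prod_{\lambda\in S}(z-\lambda)$ and define
\[
\A:=\{a\in\C^N:\ \Z a=0,\ a(1)=0\}.
\]
Since $\Z a=\sum_i\mathbf c_i\,a(\lambda_i)$, the space $\A$ contains every multiple of $\chi$ of degree at most $n$. Let $P$ be the monic polynomial of degree $n$ in $\A$ that has least norm, and put $h:=\|P\|^2$. Thus $h\le H_n$.

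\begin{lemma}\label{lem:structure}
The orthogonal projection of $z^n$ onto $\A$ is $P/h$. Its projection onto $\mathcal N(\Zms)$ is
\begin{equation}\label{eq:F}
F:=\frac uN+\frac Ph,
\end{equation}
and $p$ is a non-zero multiple of $F$. Moreover,
\[
\|p\|^2=\frac{Nh}{N+h},\qquad\|p-u\|^2=\frac{N^2}{N+h}.
\]
If the data is linearly consistent, then $P=\chi\Phi$ and $h=H_n$.
\end{lemma}

\begin{proof}
Suppose a subspace of $\C^N$ contains a monic polynomial of degree $n$, and let $W$ be the one of least norm. The functional $a\mapsto a_n$ is represented on that subspace by $W/\|W\|^2$, which is therefore the projection of $z^n$. This proves the first claim.

We have $\Zms u=0$, and $\Zms a=\Z a$ whenever $a\perp u$, that is, whenever $a(1)=0$. So $\mathcal N(\Zms)$ is the orthogonal sum of $\C u$ and $\A$, which gives \eqref{eq:F}.

The system $\Xms\mathbf c=\mathbf z_n-\boldsymbol\mu$ is solvable because $\Zms u=0$, and $\mathbf c^*$ is its least-norm solution. Hence $p$ is the least-norm monic polynomial of degree $n$ in $\mathcal N(\Zms)$, and $F=p/\|p\|^2$. Comparing leading coefficients gives $\|p\|^{-2}=1/N+1/h$. Minimality also gives $p\perp u-p$, so $\|p-u\|^2=N-\|p\|^2$.

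Finally, suppose $\mathbf A\mathbf X=\mathbf Y$. Then $\sum_i(\mathbf A\mathbf c_i-\lambda_i\mathbf c_i)\lambda_i^t=0$ for $0\le t<n$. As $n\ge r$, invertibility of the Vandermonde matrix gives $\mathbf A\mathbf c_i=\lambda_i\mathbf c_i$. The $\mathbf c_i$ are thus eigenvectors for distinct eigenvalues, and are independent (this step is as in \cite{SKAM}). So $\A$ consists exactly of the multiples of $\chi$, and $P=\chi\Phi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{a:exact}

Since $u$ vanishes on $\Omega$, \eqref{eq:F} shows that $\omega\in\Omega$ is a \mdmd{} eigenvalue exactly when $P(\omega)=0$.

\paragraph{Arbitrary data.}
For every monic $R$ of degree $k=n-s$ we have $\chi R\in\A$. By \eqref{eq:parseval} and Lemma~\ref{lem:structure},
\[
\frac1N\sum_{\omega^N=1}\chi(\omega)R(\omega)\overline{P(\omega)}=\langle\chi R,P\rangle=h\langle\chi R,z^n\rangle=h\ne0 .
\]
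If $P$ were non-zero at no more than $k$ of the $N$-th roots of unity, we could choose $R$ to vanish at all of those points, and the sum would be zero. So $P$ is non-zero at $k+1$ or more roots of unity. They all lie in $\Omega$, because $P(1)=0$. Hence $M(0)\le n-(k+1)=s-1$.

\paragraph{Linearly consistent data.}
Now $P=\chi\Phi$, and $\Phi$ has no zeros on the unit circle by (O2). So $\omega\in\Omega$ is a \mdmd{} eigenvalue if and only if $\chi(\omega)=0$, that is, if and only if $\omega$ is one of the $\lambda_i$. Also $F(\lambda_i)=u(\lambda_i)/N$, so $\lambda_i$ is a \mdmd{} eigenvalue if and only if $\lambda_i\in\Omega$. \qed

\section{An auxiliary bound on $H_n$}\label{a:H}

In this appendix, $\lambda=(\lambda_1,\dots,\lambda_s)$ is any point of $\C^s$, with repetitions allowed, and $\chi=\chi_\lambda:=\prod_j(z-\lambda_j)$. The function $H_n(\lambda)$ is a ratio of positive Gram determinants, so it is smooth on $\C^s$.

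\begin{lemma}\label{lem:H}
If $n\ge s$ and all $|\lambda_j|\le1$, then $H_n(\lambda)\le B(n,s)$. Equality holds at $\lambda=(1,\dots,1)$.
\end{lemma}

Estimates of the form $\exp(O(s^2/n))$ for $n\ge 2s$ are known, and come from multiplying Hal\'asz polynomials; see \cite{LSV,BKS}. The related endpoint inequalities for exponential sums are discussed in \cite{Erdelyi}, and the value at $(1,\dots,1)$ is classical. The lemma is only a tool here, and its precise form is needed to obtain the constant $1/4$ in Theorem~\ref{thm:threshold}. In the proof, Step 1 is an integration by parts of the kind used for ladder operators \cite{IW}, and the last case of Step 2 is modeled on Khrushchev's formula \cite{Khrushchev}.

\begin{proof}
Write $H=H_n(\lambda)$. When $|\xi|<1$, or when $\xi$ is one of the $\lambda_j$, define
\[
I(\xi):=\int\frac{\overline\Phi\,w}{z-\xi}\ds,\qquad
J(\xi):=\int\frac{z\,\overline{\Phi^*}\,w}{z-\xi}\ds,\qquad
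\gamma(\xi):=\int\frac{|\Phi|^2w}{z-\xi}\ds .
\]
The integrands are bounded. If $\deg R\le k$, then $(R(z)-R(\xi))/(z-\xi)$ has degree less than $k$. So (O1) gives
\begin{equation}\label{eq:reproduce}
\int\frac{R\,\overline\Phi\,w}{z-\xi}\ds=R(\xi)I(\xi),\qquad
\int\frac{zR\,\overline{\Phi^*}\,w}{z-\xi}\ds=R(\xi)J(\xi).
\end{equation}
Taking $R=\Phi$ in the first identity and $R=\Phi^*$ in the second, we get
\begin{equation}\label{eq:IJ}
\Phi(\xi)I(\xi)=\gamma(\xi),\qquad
\Phi^*(\xi)J(\xi)=\int\frac{z}{z-\xi}|\Phi|^2w\ds=H+\xi\gamma(\xi).
\end{equation}

\paragraph{Step 1: An identity for $\beta$.}
On the circle, $z\Phi\overline{\Phi^*}w$ equals the Laurent polynomial $z^{1-k}\Phi^2w$, where $w=\prod_j(z-\lambda_j)(z^{-1}-\overline{\lambda_j})$. Its integral is $\beta H$. Applying $z\,d/dz$ to a Laurent polynomial produces one with integral zero. We have
\[
zw'=w\sum_j\Big(1+\frac{\lambda_j}{z-\lambda_j}-\frac1{1-\overline{\lambda_j}z}\Big).
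\]
Also $\langle z^2\Phi',\Phi^*\rangle_w=k\beta H$ by (O1), because $z^2\Phi'-kz\Phi$ is a combination of $z,\dots,z^k$. Therefore
\[
0=(1-k+2k+s)\beta H+\sum_j\Big(\lambda_j\int\frac{z\Phi\overline{\Phi^*}w}{z-\lambda_j}\ds-\int\frac{z\Phi\overline{\Phi^*}w}{1-\overline{\lambda_j}z}\ds\Big).
\]
On the circle, $z/(1-\overline{\lambda_j}z)$ is the conjugate of $1/(z-\lambda_j)$. So \eqref{eq:reproduce} yields
\begin{equation}\label{eq:beta}
(n+1)\beta H=\sum_{j=1}^sT_j,\qquad
T_j:=\overline{\Phi^*(\lambda_j)I(\lambda_j)}-\lambda_j\Phi(\lambda_j)J(\lambda_j).
\end{equation}

\paragraph{Step 2: At a maximizer, $|T_j|\le H$.}
Let $\lambda$ maximize $H_n$ on the closed unit polydisc. With $\Phi$ held fixed, the smooth function $\lambda'\mapsto\|\chi_{\lambda'}\Phi\|^2-H_n(\lambda')$ is non-negative on $\C^s$ and vanishes at $\lambda$. Its gradient at $\lambda$ is thus zero. Consequently, replacing $\lambda_j$ by $\lambda_j+\epsilon$ changes $H_n$ by
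\[
-2\re(\epsilon\gamma(\lambda_j))+O(|\epsilon|^2).
\]

Suppose $|\lambda_j|=1$. Stationarity along the circle makes $\lambda_j\gamma(\lambda_j)$ real. Since $\re(\lambda_j/(z-\lambda_j))=-1/2$ on the circle, $\lambda_j\gamma(\lambda_j)=-H/2$. By \eqref{eq:IJ} and (O2), both terms of $T_j$ have modulus $H/2$.

Suppose $|\lambda_j|<1$. Then $\gamma(\lambda_j)=0$, so $I(\lambda_j)=0$ or $\Phi(\lambda_j)=0$. If $I(\lambda_j)=0$, then $|T_j|\le|\Phi^*(\lambda_j)J(\lambda_j)|=H$ by (O2) and \eqref{eq:IJ}.

It remains to treat $\Phi(\lambda_j)=0$, where $|T_j|=|\Phi^*(\lambda_j)I(\lambda_j)|$. Expanding $1/(z-\xi)$ in powers of $\xi$ shows that $I$ agrees with a polynomial on the open disc. Use this polynomial to define $\Psi(\xi):=H+\xi\Phi(\xi)I(\xi)$. For $|\xi|<1=|z|$ we have $\re(z/(z-\xi))\ge1/2$. So \eqref{eq:IJ} and continuity give $\re\Psi\ge H/2$ on the closed disc. There $\Psi\neq0$ and $|\Psi-H|\le|\Psi|$. On the circle, $|\Phi^*I|=|\Psi-H|$. The maximum principle for $\Phi^*I/\Psi$ now gives $|T_j|\le|\Psi(\lambda_j)|=H$.

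\paragraph{Step 3: Iterating in $n$.}
Let $\widehat H_n$ be the maximum of $H_n$ on the polydisc. At a maximizer, \eqref{eq:beta} and Step 2 give $|\beta|\le s/(n+1)$. By (O3) and the definition of $B$,
\[
\widehat H_n\le\frac{\widehat H_{n+1}}{1-s^2/(n+1)^2},\qquad
B(n,s)=\frac{B(n+1,s)}{1-s^2/(n+1)^2}.
\]
So $\widehat H_n/B(n,s)$ is non-decreasing in $n$. Since $B(n,s)\to1$, it suffices to show that $\widehat H_n\to1$.

The polynomial $q_j:=z^\ell-\ell^{-1}\sum_{i=1}^\ell\lambda_j^iz^{\ell-i}$ vanishes at $\lambda_j$. It satisfies $|q_j|\le2$ on the circle and $\|q_j-z^\ell\|\le\ell^{-1/2}$. Hence $\prod_jq_j$ is a monic multiple of $\chi$ with $\|\prod_jq_j-z^{\ell s}\|\le2^s\ell^{-1/2}$. As $H_n\ge1$ and $H_n$ is non-increasing in $n$, we get $\widehat H_n\to1$.

\paragraph{Step 4: Equality.}
At $\lambda=(1,\dots,1)$, the weight is invariant under conjugation and $\Phi$ has real coefficients. So $\gamma(1)$ is real, and therefore equals $-H/2$. Also $\Phi^*(1)=\Phi(1)$. By \eqref{eq:IJ}, $T_j=-H$ for each $j$, so $|\beta|=s/(n+1)$. Thus $H_n(1,\dots,1)/B(n,s)$ is independent of $n$. It tends to $1$ by Step 3.
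\end{proof}

\section{On near coincidences}\label{a:near}

\subsection{Expanding about the grid}

For $G(z)=\sum_{j=0}^ng_jz^{-j}$ and $\omega^N=1$, put
\[
G_l(\omega):=\sum_{j=0}^ng_j(-j/N)^l\omega^{-j}.
\]
Then $G_0=G$ and $G_1(\omega)=\omega G'(\omega)/N$, and
\begin{equation}\label{eq:taylor}
G(\omega e^{\zeta/N})=\sum_{l\ge0}G_l(\omega)\frac{\zeta^l}{l!}.
\end{equation}
By \eqref{eq:parseval}, $\sum_{\omega^N=1}|G_l(\omega)|^2=N\sum_j(j/N)^{2l}|g_j|^2$. Therefore
\begin{equation}\label{eq:Gl}
\sum_{\omega^N=1}|G_l(\omega)|^2\le N\sum_j|g_j|^2\quad(l\ge0),\qquad
\sum_{\omega^N=1}|G_l(\omega)|^2\le\sum_jj|g_j|^2\quad(l\ge1).
\end{equation}

\subsection{Proof of \eqref{eq:near1}}

If $N<2s^2$, the bound is trivial. Otherwise $s^2/(N-s)\le2s^2/N\le1$. Lemma~\ref{lem:structure}, Lemma~\ref{lem:H} and \eqref{eq:B} then give
\[
\|p\|^2-1\le h-1\le B(n,s)-1\le4s^2/N .
\]
Take $G:=z^{-n}p-1$, for which $\sum_j|g_j|^2=\|p\|^2-1$. If $p$ has a zero in $D(\omega,x)$, then $\sum_l|G_l(\omega)|x^l/l!\ge1$ by \eqref{eq:taylor}. By Minkowski's inequality and \eqref{eq:Gl}, the squares of these sums add up, over all $\omega$, to at most $4s^2e^{2x}$. \qed

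\subsection{Proof of \eqref{eq:near2}}

Now $P=\chi\Phi$. Put
\[
G:=z^{-n}P/\sqrt h=z^{-n}\chi\varphi_k,\qquad U:=z^{-n}u,
\]
so that $\sum_j|g_j|^2=1$. By \eqref{eq:F}, a non-zero \mdmd{} eigenvalue $z$ satisfies
\begin{equation}\label{eq:balance}
|G(z)|=\frac{\sqrt h}{N}\,|U(z)|.
\end{equation}
We show that the left side is too large for this to hold near most grid points.

\paragraph{Step 1: A pointwise inequality.}
Let $L(z):=\sum_{j=0}^k|\chi(z)\varphi_j(z)|^2$. The polynomials $\chi\varphi_0,\dots,\chi\varphi_k$ are orthonormal in $\C^N$. Bessel's inequality gives $L\le N$ on the circle, and \eqref{eq:parseval} gives
\begin{equation}\label{eq:Lmean}
\int L\ds=\frac1N\sum_{\omega^N=1}L(\omega)=k+1=N-s .
\end{equation}
The zeros of $\chi$ lie in the closed disc, so $|\chi|\le|\chi^*|$ there. Multiply (O4) by $|\chi(z)|^2$, and take $z=e^{-\epsilon}\xi$ with $|\xi|=1$ and $\epsilon>0$. Since $|\chi^*\varphi_k^*(z)|=|G(e^\epsilon\xi)|$, we obtain
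\[
(1-e^{-2\epsilon})L(e^{-\epsilon}\xi)\le|G(e^\epsilon\xi)|^2-e^{-2N\epsilon}|G(e^{-\epsilon}\xi)|^2 .
\]
Dividing by $2\epsilon$ and letting $\epsilon\to0$ gives
\begin{equation}\label{eq:CD}
L(\xi)\le N|G(\xi)|^2+2\re\big(\xi G'(\xi)\overline{G(\xi)}\big).
\end{equation}

\paragraph{Step 2: $G$ varies slowly.}
Integrating \eqref{eq:CD} and using \eqref{eq:Lmean}, we find $N-s\le N-2\sum_jj|g_j|^2$. So \eqref{eq:Gl} gives $\sum_\omega|G_l(\omega)|^2\le s/2$ for all $l\ge1$. Define
\[
V(\omega):=|G_1(\omega)|+\sum_{l\ge1}|G_l(\omega)|\frac{x^l}{l!}.
\]
By Minkowski's inequality, $\sum_\omega V(\omega)^2\le se^{2x}/2$.

\paragraph{Step 3: A lower bound for $G$.}
At a grid point, \eqref{eq:CD} gives $L/N\le(|G|+|G_1|)^2$. Since $L/N\le1$, it follows that $|G|\ge L/N-|G_1|$. Put $d(\omega):=1-L(\omega)/N$. Then $d\ge0$, and $\sum_\omega d(\omega)=s$ by \eqref{eq:Lmean}. Using \eqref{eq:taylor},
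\[
|G(z)|\ge1-d(\omega)-V(\omega)\qquad\text{for }z\in D(\omega,x).
\]

\paragraph{Step 4: An upper bound for $U$.}
Let $\omega=e^{2\pi\ii a/N}\in\Omega$ with $1\le|a|\le N/2$, so that $|1-\omega|\ge4|a|/N$. We have $U_0(\omega)=0$. For $l\ge1$, the sequence $(j/N)^l$ increases from $0$ and stays below $1$, so summation by parts gives $|U_l(\omega)|\le2/|1-\omega|$. Hence
\[
\frac{\sqrt h}N\,|U(z)|\le W(\omega):=\frac{\sqrt h\,(e^x-1)}{2|a|}\qquad\text{for }z\in D(\omega,x).
\]

\paragraph{Step 5: Counting.}
If $D(\omega,x)$ contains a \mdmd{} eigenvalue, then \eqref{eq:balance} forces $d+V+W\ge1$ at $\omega$. So $d\ge1/4$, or $V\ge1/2$, or $W\ge1/4$. These occur for at most $4s$, $2se^{2x}$ and $4\sqrt h\,(e^x-1)$ frequencies, respectively. Finally, $h\le B(n,s)$ by Lemma~\ref{lem:H}. \qed

\subsection{A criterion for most frequencies to survive}

\begin{proposition}\label{prop:rouche}
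Suppose $\|b(z-1)F-(z^N-1)\|\le\varepsilon$ for some constant $b\ne0$. Then
\[
n-M(x)\le240\,N\varepsilon^2/x^2\qquad(0<x\le1).
\]
\end{proposition}

\begin{proof}
Write $b(z-1)F=z^N-1+R$, with $R=\sum_{t=0}^NR_tz^t$. The coefficient of $\zeta^l/l!$ in $R(\omega e^{\zeta/N})$ is $\sum_tR_t(t/N)^l\omega^t$. Only the exponents $0$ and $N$ coincide on the grid, so the squared moduli of this coefficient sum over $\omega$ to at most $2N\varepsilon^2$. By Minkowski's inequality,
\[
\sum_{\omega^N=1}\ \max_{D(\omega,x)}|R|^2\le2e^2N\varepsilon^2 .
\]
So $\max_{D(\omega,x)}|R|<x/4$ for all but at most $32e^2N\varepsilon^2/x^2\le240N\varepsilon^2/x^2$ frequencies.

On $|\zeta|=x$ we have $|e^\zeta-1|\ge x-(e-2)x^2\ge x/4$. For each remaining $\omega\in\Omega$, Rouch\'e's theorem therefore gives a zero of $e^\zeta-1+R(\omega e^{\zeta/N})$ in $|\zeta|<x$. The point $\omega e^{\zeta/N}$ is not $1$, because $|\zeta|<2\pi$. Hence it is a zero of $F$.
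\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{a:threshold}

\subsection{Above the thresholds}

In part 1, we have $s/N\to0$ and $\log s\le(\frac12+o(1))\log N$. By \eqref{eq:B},
\[
\log B(n,s)\le\frac{(4+o(1))\log r}{1+\eta}\le\frac{(2+o(1))\log N}{1+\eta}.
\]
With $x=\frac\eta5\log n$, the bound \eqref{eq:near2} becomes
\[
M(x)\le N^{1/2+2\eta/5+o(1)}+N^{1/(1+\eta)+\eta/5+o(1)} .
\]
This is $o(n)$, since $2\eta/5<1/2$ and $1/(1+\eta)\le1-\eta/2$.

In part 3, \eqref{eq:near1} gives $M(x)\le4s^2\sqrt{n/r^2}=o(n)$.

\subsection{Below the threshold, with linear consistency}

Observe all the coordinates of \eqref{eq:rotation}. For small $\tau>0$, Assumption~\ref{ass} holds with $s=r+1$, and the data is linearly consistent. As $\tau\to0$,
\[
h=H_n(1,e^{\ii\tau},\dots,e^{r\ii\tau})\longrightarrow B(n,s),
\]
by continuity and Lemma~\ref{lem:H}. Fix $\tau$ so that $h\ge B(n,s)/2$.

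In the range of part 2, and for large $r$, we have $N\le r^2$. Also $B(n,s)\ge r^{4+4\eta}$ by \eqref{eq:B}, because $1/(1-\eta)>1+\eta$. By \eqref{eq:F},
\[
\|N(z-1)F-(z^N-1)\|=\frac Nh\,\|(z-1)P\|\le\frac{2N}{\sqrt h}\le\sqrt8\,r^{-2\eta}.
\]
Proposition~\ref{prop:rouche} gives $n-M(r^{-\eta})=O(Nr^{-2\eta})=o(n)$.

\subsection{Below the threshold, without linear consistency}

Put $\kappa:=r^2/n$, so that $\kappa\to\infty$ and $\kappa\le n$. All implied constants below are absolute.

For non-constant scalar data, let $y$ be the centered row, viewed as a vector in $\C^N$. Then $\mathcal N(\Zms)$ is the orthogonal complement of $\overline y$, and Lemma~\ref{lem:structure} describes $F$ as
\begin{equation}\label{eq:scalar}
F=z^n-\frac{y_n}{\|y\|^2}\,\overline y .
\end{equation}
The right side is continuous in $y\neq0$. We first find a suitable $y$ that is polynomial in time, and then approximate it by an observable of \eqref{eq:rotation}.

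\paragraph{Step 1: Polynomial approximation.}
Let $E\subset\C^N$ consist of the sequences $(f(t))_{t=0}^n$ with $f$ a polynomial of degree at most $r$. Consider the quadratic form
\[
\mathcal E(f):=\sum_{t=0}^{n-1}(t+1)(n-t)|f_{t+1}-f_t|^2 .
\]
Its self-adjoint operator is the difference operator of the discrete Chebyshev polynomials,
\[
f\longmapsto t(n+1-t)(f_t-f_{t-1})-(t+1)(n-t)(f_{t+1}-f_t).
\]
This operator sends $t^j$ to $j(j+1)t^j$ plus terms of lower degree. Its eigenvectors are therefore the orthogonal polynomials on $\{0,\dots,n\}$, with eigenvalues $j(j+1)$. Hence $\dist(f,E)^2\le\mathcal E(f)/r^2$.

For $0\le\rho<1$,
\[
\mathcal E\big((\rho^t)_t\big)\le n(1-\rho)^2\sum_{t\ge0}(t+1)\rho^{2t}=\frac n{(1+\rho)^2}\le n ,
\]
and $\mathcal E$ is invariant under time reversal. So the vectors $(\rho^t)_t$, $(\rho^{n-t})_t$ and $z^n$ all lie within $\kappa^{-1/2}$ of $E$.

\paragraph{Step 2: A target polynomial.}
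Let
\[
\nu:=\kappa^{-1/3},\qquad\rho:=1-\nu,\qquad v_t:=\rho^t+\rho^{n-t}.
\]
Since $\kappa\le n$, we have $\rho^n\le\exp(-n^{2/3})$. It follows that
\[
v_0=v_n=1+\rho^n,\qquad
\|v\|^2=\frac{2(1-\rho^{2N})}{1-\rho^2}+2N\rho^n=\frac{1+o(1)}\nu,\qquad
\sum_{t=1}^n|v_t-v_{t-1}|^2\le4\nu .
\]
The first and third relations give
\begin{equation}\label{eq:target}
\|(z-1)v-(z^N-1)\|=O(\kappa^{-1/6}).
\end{equation}
Put $\alpha:=v_n/\|v\|^2=(1+o(1))\nu$, so that $\alpha v$ is the projection of $z^n$ onto $\C v$. Let $y^0:=z^n-\alpha v$. Then $\|y^0\|^2=1-\alpha v_n\to1$, and the projection of $z^n$ onto $\C y^0$ is $y^0$ itself.

\paragraph{Step 3: A polynomial signal.}
By Step 1, $\dist(y^0,E)=O(\kappa^{-1/2})$. Also
\[
|\langle y^0,u\rangle|\le1+2\alpha/\nu=O(1).
\]
Let $y$ be the projection of $y^0$ onto $E\cap u^\perp$. This vector is real and has mean zero. Since $u\in E$,
\[
\|y-y^0\|^2=\dist(y^0,E)^2+\frac{|\langle y^0,u\rangle|^2}N=O(1/\kappa).
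\]
Both $y$ and $y^0$ have norm $1+o(1)$, so the projections of $z^n$ onto their spans differ by $O(\kappa^{-1/2})$. The polynomial \eqref{eq:scalar} thus satisfies $\|F-\alpha v\|=O(\kappa^{-1/2})$. Dividing by $\alpha$ and using \eqref{eq:target},
\begin{equation}\label{eq:final}
\|\alpha^{-1}(z-1)F-(z^N-1)\|=O(\kappa^{-1/6}).
\end{equation}

\paragraph{Step 4: Passing to distinct eigenvalues.}
Write $y_t=f(t)$ with $\deg f\le r$. As $\tau\to0$,
\[
f\Big(\frac{e^{\ii\tau t}-1}{\ii\tau}\Big)=\sum_{j=0}^rc_j(\tau)e^{\ii j\tau t}\longrightarrow y_t\qquad(0\le t\le n).
\]
Dropping the term $j=0$ does not alter the centered data. An arbitrarily small perturbation makes $c_1,\dots,c_r$ all non-zero. The result is a scalar observable of \eqref{eq:rotation} that satisfies Assumption~\ref{ass}.

By continuity of \eqref{eq:scalar}, the estimate \eqref{eq:final} persists if $\tau$ and the perturbation are small enough. Proposition~\ref{prop:rouche}, with $x=\kappa^{-1/12}$, gives
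\[
n-M(\kappa^{-1/12})=O(N\kappa^{-1/6})=o(n).
\]
This proves part 4. \qed

\end{document}
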